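# The Distortion Region of Joint Source-Channel Secrecy Can Be Uncomputable

Claude

*Autonomous unpublished manuscript*

**Abstract.** An i.i.d. source is sent over a memoryless wiretap channel, past source symbols are disclosed to the eavesdropper, and one distortion measure scores both receivers. Song, Cuff and Poor gave hybrid coding inner bounds for this problem and left nontrivial outer bounds open. It is shown that no computable family of outer bounds is tight in general. There is a single instance, with finite alphabets and rational parameters, whose non-achievable rational distortion pairs cannot be listed by any algorithm. The possible values of one corner of the region are also determined. Up to an integer shift, they are exactly the numbers $\sup_k\inf_l r_{kl}$ with $r$ a computable array of rationals. The instances have large alphabets and a specially built distortion measure. The main step is a converse showing that, on these instances, every code that asymptotically maximizes the gap between the two distortions is close to uncoded transmission through interleavers. This is combined with the undecidability theorem for subgroup tests of Bowen, Chapman, Lubotzky and Vidick.

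## I. Introduction

When secrecy is measured by equivocation, the wiretap channel has a complete single-letter theory, due to Wyner [1] and Csiszár and Körner [2]. Yamamoto [3] used the eavesdropper's distortion as the measure instead. Schieler and Cuff [4] made this criterion robust by disclosing the past of the source to the eavesdropper. They solved the resulting problem for a noiseless channel with a secret key, and recovered equivocation as the case of logarithmic loss.

The version with a noisy channel was studied in [5] for lossless reconstruction, and by Song, Cuff and Poor [6] for lossy reconstruction. The latter paper gives two hybrid coding schemes and only an elementary outer bound. Related problems have been solved for classes of channels, under equivocation [7] and under list reconstruction [8]. It is natural to hope that better schemes and better converses would eventually meet here too.

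We show that no effective procedure can make them meet. We construct one source, one channel and one distortion measure whose region is not computable. We also determine, up to an integer shift, which real numbers can be the legitimate receiver's distortion at the corner of largest distortion gap.

The construction uses an effect that equivocation does not detect. Let Bob observe a uniform bit through a binary symmetric channel with crossover probability $1/4$, and let Eve observe it through an erasure channel with erasure probability $3/4$. The secrecy capacity is zero. Yet without coding, Bob errs with probability $1/4$ and Eve with probability $3/8$. We build instances in which an advantage of this kind is fully retained only by essentially uncoded transmission. The encoder is left to choose a family of permutations, and causal disclosure tests the relations among them.

Uncomputability or undecidability is known for channels with memory [9], general network coding [10], quantum capacity [11], and Gaussian relay networks [12]. The last work is closest in form: it identifies the capacities of those networks with the nonnegative lower semicomputable reals. Agarwal [13] used uncomputability to exclude finite-letter formulas. The system here is classical and memoryless, with one encoder and two receivers.

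Our source of undecidability is the work on the Aldous–Lyons conjecture [14], [15]. Verifying the digits of a real number at successive levels of a hierarchy is an idea of Hochman and Meyerovitch [16]. Matching a distortion measure to uncoded transmission follows Gastpar, Rimoldi and Vetterli [17].

## II. Preliminaries

### A. Notation

Logarithms are to base two, and $[n]=\{1,\dots,n\}$. In statements about codes of length $n$, a property holds for *almost all* indices if the expected number of exceptions is $o(n)$.

Following [18], a real number is *$\Pi_2$-computable* if it equals $\inf_k\sup_l r_{kl}$ for a computable array of rationals. This class contains Chaitin's constant. It also contains numbers that are not the limit of any computable sequence of rationals.

### B. Subgroup Tests

An *action* of a finite set of generators assigns to each generator a permutation of a finite nonempty set $\mathcal V$. Every word $w$ in the generators and their inverses then acts on $\mathcal V$.

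A *rule* is a Boolean combination of finitely many statements "$wv=v$" about a point $v$. It is *satisfiable* if, for every $\epsilon>0$, some action satisfies it at all but an $\epsilon$ fraction of the points.

**Lemma 1** ([14, Theorems 7.3 and 7.4], [15]). *There is an algorithm that maps each Turing machine to a rule that is satisfiable if and only if the machine halts.*

The cited result produces a distribution on finitely many rules, whose "sofic value" is one exactly when the machine halts. Lemma 1 takes the conjunction of the rules in its support.

### C. Two Facts on Product Distributions

Let $B_u$ be finitely many independent Bernoulli variables with means in a fixed compact subset of $(0,1)$, and let $\chi_u$ be their standardizations. Write $W_l(f)$ for the sum of the squared degree-$l$ coefficients of $f(B)$ in the basis of products of the $\chi_u$. The next lemma is a biased form of the Friedgut–Kalai–Naor theorem [19], with the standard proof from [20].

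**Lemma 2.** *For each $\epsilon>0$ there is $\delta>0$, independent of the number of variables, such that every $\{0,1\}$-valued $f$ with $W_{\ge2}(f)\le\delta$ is within $\epsilon$ in $L^2$ of $0$, $1$, some $B_u$, or some $1-B_u$.*

*Proof.* Let $\ell=a+\sum a_u\chi_u$ be the part of $f$ of degree at most one. Since $\ell^2-\ell=(\ell-f)(\ell+f-1)$, we have $\|\ell^2-\ell\|_1\le2\sqrt\delta$. By Bonami's inequality, the $L^1$ and $L^2$ norms of quadratic polynomials are comparable. Hence $\sum_{u\ne u'}a_u^2a_{u'}^2=O(\delta)$.

This sum is at least $(\sum a_u^2-\max a_u^2)^2$, so $f$ is close to a function of one variable. Rounding that function to $\{0,1\}$ at most doubles the distance. ∎

**Lemma 3** (Marton [21]). *Let $Q$ be a product distribution on $\{\pm1\}^N$, and let $G$ change by at most $R$ when one coordinate changes. Then $|\mathbb E_PG-\mathbb E_QG|\le R\sqrt{N\,D(P\|Q)}$ for every $P$.*

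## III. Problem Setup and Previous Work

### A. Problem Setup

The model is that of [6]. An *instance* consists of a source distribution $P_S$, a channel $P_{YZ|X}$, and a distortion measure $d:\mathcal S\times\hat{\mathcal S}\to[0,\infty)$. It is *rational* if all alphabets are finite and all these numbers are rational.

A code of length $n$ maps the i.i.d. sequence $S^n$ to $X^n$, possibly at random. Bob forms $\hat S^n$ from $Y^n$. Eve forms $\check S_i$ from $(Z^n,S^{i-1})$. The distortions of the code are
$$D_b^{(n)}=\frac1n\sum_i\mathbb E\,d(S_i,\hat S_i),\qquad D_e^{(n)}=\min\ \frac1n\sum_i\mathbb E\,d(S_i,\check S_i),$$
where the minimum is over Eve's strategies.

**Definition 1.** The pair $(D_b,D_e)$ is *achievable* if some sequence of codes has $\limsup D_b^{(n)}\le D_b$ and $\liminf D_e^{(n)}\ge D_e$. The set of achievable pairs is $\mathcal D$.

Using a code independently on successive blocks preserves both distortions. Thus $\mathcal D$ is the closure of the set of pairs for which some single code has $D_b^{(n)}\le D_b$ and $D_e^{(n)}\ge D_e$. Define the largest gap and the corresponding corner by
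$$\Delta=\max_{\mathcal D}(D_e-D_b),\qquad D^*=\min\{D:(D,D+\Delta)\in\mathcal D\}.$$

### B. Previous Results

Three inner bounds are compared in [6]: an operationally separate scheme derived from [5], basic hybrid coding, and superposition hybrid coding. The third contains the other two. The outer bound in [6] combines the point-to-point limit on $D_b$ with $D_e\le\min_a\mathbb E\,d(S,a)$. For lossless reconstruction, a sharper outer bound appears in [5, Theorem 8].

## IV. Main Results

We first state the main theorem and reduce it to two statements about permutations. We then construct the instance, prove achievability, and prove the converse. Next we encode a real number in constraints on permutations. Finally, we show that the class of numbers obtained is the largest possible.

### A. The Corner of the Region

**Theorem 1.** *Let $\Omega\in(0,1]$ be $\Pi_2$-computable. There are a rational instance with a uniform source and rational $\Delta>0$, and an integer $K$, such that*
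$$(D,D+\Delta)\in\mathcal D\iff K-\Omega\le D\le K .$$

A *wiring problem* consists of a finite set $\mathcal W$ of *cables*, with two distinct elements $1$ and $*$, and two finite lists. One lists nonempty subsets of $\mathcal W$, called *clauses*. The other lists quadruples of cables, called *squares*.

A *wiring* is a family $(\pi_w)_{w\in\mathcal W}$ of permutations of $[n]$. An index $i$ is *valid* if every clause contains a $w$ with $\pi_w(i)=\pi_1(i)$, and every square $(w_1,w_2,w_3,w_4)$ satisfies
$$\pi_{w_2}^{-1}\pi_{w_1}(i)=\pi_{w_4}^{-1}\pi_{w_3}(i)\ne i. \tag{1}$$
A valid index is *forward* if the common value in (1) exceeds $i$ for every square. The *score* is the fraction of indices with $\pi_*(i)=\pi_1(i)$.

Call $\lambda$ a *weak limit* if it is the limit of the expected scores of random wirings whose expected fraction of valid indices tends to one. Call it a *forward limit* if it is the limit of the scores of wirings whose fraction of forward indices tends to one.

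**Theorem 2.** *For every wiring problem there are a rational instance with a uniform source, and rationals $a_0$ and $a_1,\gamma>0$, such that $D_e-D_b\le\gamma$ on $\mathcal D$. Moreover, the pair $(a_0-a_1\lambda,\ a_0-a_1\lambda+\gamma)$ is achievable if $\lambda$ is a forward limit, and only if $\lambda$ is a weak limit.*

**Theorem 3.** *For every $\Pi_2$-computable $\Omega\in(0,1]$ there is a wiring problem in which every weak limit lies in $[0,\Omega/2]$ and every point of $[0,\Omega/2)$ is a forward limit.*

Theorem 1 follows from these two statements and the closedness of $\mathcal D$. One multiplies $d$ by $2/a_1$ and adds a nonnegative rational constant to make $K$ an integer.

### B. Construction for Theorem 2

**Slots.** Choose an integer $\kappa\ge4$ such that $3^\kappa$ is at least four times the number of squares. Each cable has $3^\kappa$ *lanes*. Each lane has three *slots*, with *colors* $0,1,2$.

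Each slot $k$ gets a rational $\rho_k\in(0,1/2)$, and we put $t_k=\rho_k^2$. On each cable these numbers form an arithmetic progression of length $3^{\kappa+1}$. All $\rho_k$ are distinct, also across cables. The term with index $j\in\{0,\dots,3^{\kappa+1}-1\}$ goes to a slot whose color is the ternary digit sum of $j$ modulo 3.

This is Prouhet's partition. Its three classes have equal power sums up to degree $\kappa$, because $\prod_{l=0}^{\kappa}(1+\zeta z^{3^l}+\zeta^2z^{2\cdot3^l})$, with $\zeta=e^{2\pi\mathrm i/3}$, vanishes to order $\kappa+1$ at $z=1$. Consequently, whichever color is selected on each cable, the selected slots satisfy
$$\sum t_k=T_1,\qquad\sum t_k^2=T_2, \tag{2}$$
where $T_1,T_2$ are constants.

**Source.** A source letter assigns a sign to every slot. The *parity* of a lane is the product of its three signs. Give each square four lanes of its own, lying on $w_1,\dots,w_4$ respectively.

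The source is uniform subject to two constraints per square: lanes 1 and 3 have a common parity $U$, and lanes 2 and 4 have a common parity $U'$. It has the following property.

> **(P)** Any collection of slots of $S^n$ containing at most two from each lane of each letter is uniformly distributed and independent of all the parities.

**Channel.** An input letter $X$ also assigns a sign to every slot. The channel draws a uniform color and reveals it to both receivers. The slots of that color are *exposed*.

For each exposed slot $k$, Bob receives $X_kN_k$ and Eve receives $X_kB_k$. Here $N_k\in\{\pm1\}$ has mean $\rho_k$, $B_k\in\{0,1\}$ has mean $t_k$, and all are independent. For each square, Eve also receives two *probes*: the product of the parities of lanes 1 and 2 of $X$, and the same product for lanes 3 and 4.

Over a block, write $A=(A_1,\dots,A_n)$ for the colors. Write $s=(i,k)$ for a source slot and $u=(j,k)$ for a channel slot, and call $k$ the *type*. Let $E$ be the set of exposed channel slots, with outputs $Y_u$ and $Z_u$. Put $\omega=(S^n,X^n)$.

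**Distortion measure.** Fix slots $k_1$ and $k_*$ of color 0 on cables $1$ and $*$. Let $\Phi(S)\in\{\pm1\}^m$ list all the slots, the *product* $S_{k_1}S_{k_*}$, and the *secret bits* $U$ and $UU'$ of each square.

Call a coloring $c:\mathcal W\to\{0,1,2\}$ *admissible* if every clause contains a $w$ with $c(w)=c(1)$. Define two finite subsets of $[-1,1]^m$, both with all secret coordinates equal to zero.

- A point of $\mathcal P_b$ has an admissible coloring $c$. On cable $w$ its entries are $\pm\rho_k$ in the slots of color $c(w)$ and zero elsewhere. Its product coordinate is the product of its entries at $k_1$ and $k_*$.
- A point of $\mathcal P_e$ has entries in $\{0,\pm1\}$, with at most one nonzero slot in each lane.

These sets are disjoint. Let $\gamma>0$ be the squared distance between them, and put $V(z)=m-\|z\|^2$.

Take a rational grid on the cube that includes its vertices. Let $F_e$ be the least concave function that is at least $V+\gamma$ on $\mathcal P_e$ and at least $V+\gamma/2$ on the grid. For a fine enough grid, $F_e>V$ everywhere. By strict concavity, $F_e\le V+\gamma$, with equality exactly on $\mathcal P_e$. Therefore
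$$F(z)=\min\{F_e(z),\ V(z)+\operatorname{dist}(z,\mathcal P_b)^2\}$$
satisfies
$$V\le F\le V+\gamma, \tag{3}$$
with equality on the left exactly on $\mathcal P_b$, and on the right exactly on $\mathcal P_e$.

For fixed $z'$, the function $V(z)+\|z-z'\|^2$ is affine in $z$. Hence $F$ is a minimum of finitely many rational affine functions $L_{\hat s}$. Define $d(s,\hat s)=L_{\hat s}(\Phi(s))$, which is nonnegative by (3). A receiver whose posterior mean of $\Phi(S)$ is $z$ has optimal expected distortion $F(z)$.

**The outer bound.** For fixed $A$, any function $g$ of Bob's output is a multilinear polynomial in $(Y_u)_{u\in E}$. Let $\tilde g$ be that polynomial evaluated at $(Z_u/\rho_u)_{u\in E}$.

Given $(\omega,A)$, each of these two families has independent entries with mean $\rho_uX_u$ and second moment one. Expanding the polynomials gives
$$\mathbb E[\tilde g\mid\omega,A]=\mathbb E[g\mid\omega,A],\qquad \mathbb E[\tilde g^2\mid\omega,A]=\mathbb E[g^2\mid\omega,A]. \tag{4}$$
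Thus Eve can match the mean squared error of any estimator of Bob. This is an explicit form of the known less-noisy relation between these binary channels [22], [23].

From now on Bob uses an optimal decoder. Put
$$b_i=\mathbb E[\Phi(S_i)\mid Y^n],\qquad h_i=\mathbb E[\Phi(S_i)\mid Z^n,S^{i-1}].$$
Then
$$n\big(\gamma-D_e^{(n)}+D_b^{(n)}\big)=\sum_i\mathbb E[(F-V)(b_i)]+\sum_i\mathbb E[(V+\gamma-F)(h_i)]+\sum_i\mathbb E[V(b_i)-V(h_i)]. \tag{5}$$
The first two sums are nonnegative by (3). The third is a difference of minimum mean squared errors and is nonnegative by (4). Hence $D_e-D_b\le\gamma$ on $\mathcal D$.

### C. Achievability

**Encoder.** Given a wiring, set $X_{\pi_w(i),k}=S_{i,k}$ for each slot $k$ on cable $w$. Cable $w$ of letter $i$ is then exposed in color $A_{\pi_w(i)}$.

**Analysis at the legitimate receiver.** By (P), Bob's posterior mean is $\rho_uY_u$ for a source slot exposed at $u$. It is zero for the other slots and for the secret bits. The product coordinate is the product of the two slot means. At a valid index the coloring is admissible, so $b_i\in\mathcal P_b$.

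By (2), a point $z\in\mathcal P_b$ with coloring $c$ has
$$V(z)=m-T_1-t_{k_1}t_{k_*}\mathbf 1\{c(1)=c(*)=0\}. \tag{6}$$
Here the indicator has mean $1/3$ if $\pi_*(i)=\pi_1(i)$, and $1/9$ otherwise. Define
$$a_0=m-T_1-t_{k_1}t_{k_*}/9,\qquad a_1=2t_{k_1}t_{k_*}/9.$$
Along wirings that witness a forward limit $\lambda$, we get $D_b^{(n)}\to a_0-a_1\lambda$.

**Analysis at the eavesdropper.** By (P), the probes and the past letters do not affect Eve's posterior means of the slots of $S_i$ or of the product. These are $Z_u$ for an exposed slot, zero for an unexposed slot, and the corresponding product. Their second moments equal those of Bob's means.

Let $i$ be forward. Fix a square, and let $i'>i$ be the value in (1). The only probes involving $U_i$ or $U'_{i'}$ are two copies of $U_iU'_{i'}$. Flip one unexposed slot in each of the four lanes that carry $U_i$ and $U'_{i'}$. This preserves the source distribution and Eve's view $(Z^n,S^{i-1})$, but negates $U_i$ and $U_iU_i'$. Both secret bits therefore have posterior mean zero.

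Thus $h_i\in\mathcal P_e$, and forward indices contribute nothing to (5). The gap tends to $\gamma$, which proves achievability in Theorem 2.

### D. Structure of Optimal Codes

Let $\beta_i$ be a point of $\mathcal P_b$ nearest to $b_i$, and let $c_i$ be its coloring.

**Theorem 4.** *For the instance above, consider codes with $n\to\infty$ and $D_e^{(n)}-D_b^{(n)}\to\gamma$. There is a random variable $\Theta$, consisting of a wiring $\pi$ and signs $\epsilon_{i,k}$, such that $(\omega,\Theta)$ is independent of the channel's colors and noise, and:*

1. *$I(\omega;\Theta)=o(n)$;*
2. *$X_{\pi_w(i),k}=\epsilon_{i,k}S_{i,k}$ for almost all $(i,k)$, where $w$ is the cable of $k$;*
3. *$c_i(w)=A_{\pi_w(i)}$ for almost all $(i,w)$.*

The proof uses the following bound repeatedly.

**Lemma 4.** *Let $g=(g_s)$, with entries in $\{0,\pm1\}$, be a function of an observation $O$. Suppose that $g$ has at most two nonzero entries per source lane, and that $g_s\ne-S_s$ for almost all $s$. Then $\mathbb E|\operatorname{supp}g|\le I(S^n;O)+o(n)$.*

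*Proof.* Fix $0<\theta<1$. By (P), the product $\prod_s(1+\theta g_sS_s)$ has mean one under $P_{S^n}P_O$. The variational formula for divergence gives
$$I(S^n;O)\ge\mathbb E\sum_s\log(1+\theta g_sS_s)\ge\log(1+\theta)\,\mathbb E|\operatorname{supp}g|-o(n).$$
Since $|\operatorname{supp}g|=O(n)$, we may let $\theta\to1$ after $n\to\infty$. ∎

*Proof of Theorem 4.*

**Step 1: An erasure decoder.** Each sum in (5) is $o(n)$. By (3) and compactness,
$$\sum_i\mathbb E\|b_i-\beta_i\|^2=o(n),\qquad\sum_i\mathbb E\operatorname{dist}(h_i,\mathcal P_e)^2=o(n). \tag{7}$$
By (4) and orthogonality,
$$\mathbb E\|h_i-\tilde\beta_i\|^2=\mathbb E\|b_i-\beta_i\|^2+\mathbb E[V(b_i)-V(h_i)].$$
Let $e_i$ be a point of $\mathcal P_e$ nearest to $\tilde\beta_i$. It depends only on $A$ and $(Z_u)_{u\in E}$. The three sequences $e,h,\tilde\beta$ have pairwise total mean squared distance $o(n)$.

For a slot coordinate $s$,
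$$2\,\mathbb P(e_s=-S_s)=\mathbb E[e_s(e_s-h_s)].$$
So $e$ makes $o(n)$ wrong guesses in expectation. With $f_s=e_s^2$, it follows that
$$\sum_s\mathbb E(f_s-S_s\tilde\beta_s)^2=o(n). \tag{8}$$

Condition on $(\omega,A)$ and regard $f_s$ as a Boolean function of $B=(B_u)_{u\in E}$, with mean $\mu_s$. Write $\beta_s=\rho_s\phi_s$ with $\phi_s\in\{0,\pm1\}$, and put $\alpha_s=\mathbb E[\phi_s^2\mid\omega,A]$. By (4), the conditional second moment of $\tilde\beta_s$ is $t_s\alpha_s$. Hence (8) and (2) give
$$\sum_s\mathbb E|\mu_s-t_s\alpha_s|=o(n),\qquad\sum_st_s\alpha_s=nT_1,\qquad\sum_st_s^2\alpha_s=nT_2. \tag{9}$$

**Step 2: Each estimate reads one channel slot.** Form $B'$ by resampling each coordinate of $B$ independently with probability $1/2$. Run the decoder $e$ with both erasure patterns and merge its guesses. The expected number of channel bits seen is
$$\sum_{u\in E}\big[t_u+\tfrac12t_u(1-t_u)\big]=\tfrac n2(3T_1-T_2).$$
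This bounds the mutual information between the merged observation and $S^n$.

Given $(\omega,A)$, slot $s$ is guessed with probability
$$2\mu_s-\sum_{l\ge0}2^{-l}W_l(f_s)\ \ge\ \tfrac32\mu_s-\tfrac12\mu_s^2+\tfrac14W_{\ge2}(f_s).$$
By (9), the expected number of guesses is at least
$$\tfrac n2(3T_1-T_2)+\sum_s\mathbb E\big[\tfrac12t_s^2\alpha_s(1-\alpha_s)+\tfrac14W_{\ge2}(f_s)\big]-o(n).$$
Lemma 4 now yields
$$\sum_s\mathbb E\big[\alpha_s(1-\alpha_s)+W_{\ge2}(f_s)\big]=o(n). \tag{10}$$

Fix $(\omega,A)$ and a slot for which the conditional summands in (8) and (10) are small. If $\alpha_s$ is near zero, then $\phi_s$ is near zero in $L^2$.

Otherwise $\alpha_s$ is near one, and $\mu_s$ is near $t_s\in(0,1/4)$. By Lemma 2, $f_s$ is near some $B_u$. Since the finitely many $t_k$ are distinct, $u$ has the type of $s$. Now $B_u=X_uZ_u$ is the transform of $\rho_uX_uY_u$. By (4) and (8), $\phi_s$ is therefore near $S_sX_uY_u$.

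Let $x=(X_u)_{u\in E}$. Among the functions $0$ and $y\mapsto\pm y_u$, with $u\in E$ of the type of $s$, let $\Gamma_s^{A,x}$ be nearest to $\phi_s$ in $L^2(P_{Y^n|A,x})$. These candidates are separated by a positive constant. Applying Markov's inequality to (8) and (10), we conclude that for almost all $s$:

- **(a)** $\phi_s(Y)=\Gamma_s^{A,x}(Y)$;
- **(b)** if $\Gamma_s^{A,x}$ reads $u$, then $\Gamma_s^{A,x}(x)=S_s$ and $f_s=B_u$.

Since $\phi$ has exactly one nonzero entry per lane, so does $\Gamma^{A,x}$ in almost all lanes. Set it to zero in the remaining lanes. There are $|E|$ source lanes, so Lemma 4 applied to the guess $\Gamma^{A,x}(x)$ gives
$$\delta_n:=|E|-H(x\mid A)=o(n). \tag{11}$$

Choose $R=R_n\to\infty$ with $R^2\delta_n=o(n)$. Let $\mathcal H$ be the set of channel slots read by more than $R$ source slots. Then $|\mathcal H|\le|E|/R$, so $(\mathcal H,x_{\mathcal H})$ has entropy $o(n)$.

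Run $e$ with $B$, and again with $B$ resampled on $\mathcal H$. Both runs can be computed from an observation carrying at most $nT_1+o(n)$ bits about $S^n$. By (9) and (b), their expected number of merged guesses is at least
$$nT_1+\min_kt_k(1-t_k)\cdot\mathbb E\,\#\{s\text{ reading a slot of }\mathcal H\}-o(n).$$
By Lemma 4, the last expectation is $o(n)$. Set these entries of $\Gamma^{A,x}$ to zero as well. Properties (a) and (b) persist, and each channel slot is now read at most $R$ times.

**Step 3: The pattern carries little information.** Given $A$, form a Markov chain
$$x=x^0,\ Y^1,\ x^1,\ \dots,\ Y^L,\ x^L.$$
Here $Y^l$ is a fresh output of Bob's channel with input $x^{l-1}$, and $x^l$ is drawn from the posterior of $x$ given $(A,Y^l)$. Call its law $P$. Let $Q$ be the corresponding law when $x$ is uniform.

By the chain rule and (11), the initial distribution and each posterior step contribute at most $\delta_n$ to the divergence. Thus $D(P\|Q)\le(L+1)\delta_n$.

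Write $\Gamma^l=\Gamma^{A,x^l}$ and $G=\#\{s:\Gamma^0_s(Y^1)\ne\Gamma^1_s(Y^1)\}$. Both $(A,x^0,Y^1)$ and $(A,x^1,Y^1)$ have the law of $(A,x,Y)$. So (a) gives $\mathbb E_PG=o(n)$.

Under $Q$, given $(A,x^0,x^1)$, the coordinates of $Y^1$ are independent, with probabilities bounded away from zero and one. The conditional mean of $G$ under $Q$ is therefore at least a constant times $\#\{s:\Gamma_s^0\ne\Gamma_s^1\}$. Changing one coordinate of $Y^1$ changes $G$ by at most $2R$. Apply Lemma 3 conditionally and average under $P$:
$$\mathbb E\,\#\{s:\Gamma^0_s\ne\Gamma^1_s\}=O\big(\mathbb E_PG+R\sqrt{n\delta_n}\big)=o(n).$$

All consecutive pairs have the same law. If $L\to\infty$ slowly enough, $\Gamma^L$ thus agrees with $\Gamma^0$ at almost all $s$.

Under $Q$, the density of $(x^0,x^L)$ with respect to the uniform distribution is at most $(1+4^{-L})^{|E|}$. Hence, again for slowly growing $L$,
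$$I(\omega;A,\Gamma^L)\le I(x^0;x^L\mid A)\le(L+1)\delta_n+|E|\log(1+4^{-L})=o(n). \tag{12}$$
From now on $\Gamma=\Gamma^L$. We view it as a signed bipartite graph between source slots and exposed channel slots. Almost all its edges express correct relations $S_s=\pm X_u$, and its source slots agree with the support of $\phi$ almost everywhere.

**Step 4: One pattern serves all colors.** Take two copies of $(A,\Gamma)$, conditionally independent given $\omega$. By (12), together they carry $o(n)$ bits about $\omega$. Let $\mathcal G$ be a set of channel slots determined by them. Revealing $X_{\mathcal G}$ lets us guess all neighbors of $\mathcal G$ in either graph. Lemma 4 gives
$$\mathbb E\,\#\{\text{neighbors of }\mathcal G\}\le\mathbb E|\mathcal G|+o(n). \tag{13}$$

First let $\mathcal G$ be the slots read by one copy. Then $\mathbb E|\mathcal G|\ge|E|-o(n)$, while that copy has at most $|E|$ edges. After deleting $o(n)$ edges in expectation, we may assume that $\Gamma$ is a matching covering almost all of $E$.

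Next consider the channel slots that the two matchings join to two different source slots. Each shares a neighbor with at most two others. At least a third of them therefore form a set $\mathcal G$ with $2|\mathcal G|$ neighbors. By (13), their expected number is $o(n)$.

Keep the copy made with the actual colors $A$, and take $M$ further copies, with $M\to\infty$ slowly. Let $\Theta_0$ consist of these $M$ copies. Then $I(\omega;\Theta_0)=o(n)$, and $(\omega,\Theta_0)$ is independent of the actual colors and noise.

For each channel slot $u$, take its source slot $\psi(u)$ and its sign from the first of the $M$ matchings that covers $u$. If none does, choose them arbitrarily, preserving type. A slot is unexposed in all $M$ copies with probability $(2/3)^M$. Thus $X_u=\pm S_{\psi(u)}$, with the recorded sign, for almost all $u$. Also, $\psi$ agrees with the actual matching on almost all of the actual set $E$.

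It follows that almost every source lane receives exactly one exposed slot under $\psi$, and that the image of this slot is where $\phi$ is nonzero.

Fix lane $a$ of letter $i$. Given $\Theta_0$, the number of exposed slots it receives is $\sum_j\mathbf 1\{A_j\in C_j\}$. Here $C_j$ is the set of colors in lane $a$ of channel letter $j$ that $\psi$ sends to this source lane. If some $C_j$ is neither empty nor full, the sum differs from one with probability at least $1/3$. Otherwise the sum is constant.

So for almost all source lanes, one $C_j$ is full and the others are empty. Put $\pi_a(i)=j$. This partial map is injective, and we extend it to a permutation.

For almost all $i$, the color $c_i(w)$ now equals $A_{\pi_a(i)}$ for every lane $a$ on cable $w$. Distinct channel letters have different colors with probability $2/3$, independently of $\Theta_0$. The permutations of the lanes on one cable therefore agree at almost all $i$. Let $\pi_w$ be one of them. These permutations and the recorded signs define $\Theta$. ∎

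### E. Converse for Theorem 2

Suppose $(a_0-a_1\lambda,\ a_0-a_1\lambda+\gamma)$ is achievable. Since no code has gap above $\gamma$, the distortions of the achieving codes converge to this pair. Apply Theorem 4.

**Score.** By (7), (6) and item 3 of Theorem 4,
$$D_b^{(n)}=a_0-a_1\,\mathbb E[\text{score}]+o(1).$$
So the expected score tends to $\lambda$.

**Clauses.** Suppose $\pi$ violates a clause $C$ at $i$. Given $\Theta$, with probability at least $(2/3)^{|C|}$ we have $A_{\pi_w(i)}\ne A_{\pi_1(i)}$ for all $w\in C$. Since $c_i$ is admissible, item 3 then fails at $i$. Hence every clause holds at almost all indices.

**Squares.** Fix a square, and put $p=\pi_{w_2}^{-1}\pi_{w_1}$ and $p'=\pi_{w_4}^{-1}\pi_{w_3}$. Let $J_i$ denote either of its secret bits, $U_i$ or $U_iU_i'$. By (7), Eve's posterior means of these bits vanish on average. Therefore
$$H(J^n\mid Z^n)\ge\sum_iH(J_i\mid Z^n,S^{i-1})=n-o(n).$$
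This is where causal disclosure is needed.

Let $\Lambda=(U_iU'_{p(i)},\,U_iU'_{p'(i)})_{i\le n}$. By item 2, the probes and $\Theta$ give almost all entries of $\Lambda$. Fano's inequality yields $H(\Lambda\mid Z^n,\Theta)=o(n)$. By item 1, $I(J^n;\Theta\mid Z^n)\le I(\omega;\Theta)=o(n)$. Hence
$$H(J^n\mid\Lambda,\Theta)\ge n-o(n). \tag{14}$$

Given $(\Lambda,\Theta)$, one bit per cycle of $p^{-1}p'$ determines $U^n$. There are at most $n-\frac12\#\{i:p(i)\ne p'(i)\}$ cycles. So (14) with $J_i=U_i$ gives $p(i)=p'(i)$ for almost all $i$.

Also, $\Lambda$ contains $U_iU_i'$ whenever $p(i)=i$. So (14) with $J_i=U_iU_i'$ gives $p(i)\ne i$ for almost all $i$.

Thus almost all indices are valid, and $\lambda$ is a weak limit. This completes the proof of Theorem 2. ∎

### F. Proof of Theorem 3

Rules may refer to equalities $wv=w'v$ and to finitely valued *labels* of the points $wv$. Each bit of a label is represented by whether an extra generator fixes the point. Any labeling can be realized on two copies of $\mathcal V$, by letting that generator exchange the two copies of each point whose bit is zero.

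**Step 1: Three generators suffice in Lemma 1.** Given a rule in $k$ generators, use generators $\mathsf r,\mathsf g$ and a one-bit mark. Put $\sigma_l=\mathsf r^{-l}\mathsf g\mathsf r^l$ for $l\in[k]$. Require that one of $\mathsf rv,\dots,\mathsf r^kv$ be marked. If $v$ is marked, also require that every $\sigma_lv$ be marked and that the original rule hold at $v$ for the $\sigma_l$.

An action for the original rule gives one for the new rule on $\mathcal V\times\mathbb Z_k$. Here $\mathsf r$ rotates the layers, $\mathsf g$ acts on layer $l$ as the $l$th generator, and layer 0 is marked.

Conversely, suppose the new rule fails on an $o(1)$ fraction of points. The marked set has density at least $1/k-o(1)$. Each $\sigma_l$ becomes a permutation of it after $o(|\mathcal V|)$ changes. So the original rule is satisfiable.

**Step 2: A machine that checks digits.** Write $\Omega=\inf_k\sup_lr_{kl}$ and $\Omega_j=\min_{k\le j}\sup_lr_{kl}$. For a binary string, the statement $0.\xi_1\dots\xi_j<\Omega_j$ can be verified by a search that halts exactly when it is true. By Lemma 1 and Step 1, we can compute a rule $R(\xi_1\dots\xi_j)$ in generators $\mathsf g_1,\mathsf g_2,\mathsf g_3$ that is satisfiable exactly in that case.

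Write such a rule in conjunctive normal form, as a string. A literal is a word, with its letters in order of application, followed by "$=$" or "$\ne$". Each disjunction ends with ";".

Fix a deterministic machine with a one-sided tape having three tracks: a read-only infinite input $\xi$, a work track and an output track. For $j=1,2,\dots$, it writes $R(\xi_1\dots\xi_j)$ at the left end of an otherwise blank output track and passes through a state called *ready*.

Start the machine at time 1. At time $k$ its head is within the first $k$ cells, and cell $k$ has not been written. Let $C(\xi_1\dots\xi_k)$ be the contents of these $k$ cells, including the head and its state.

**Step 3: A single rule.** Use generators $\mathsf n,\mathsf c_0,\mathsf c_1,\mathsf a,\mathsf g_1,\mathsf g_2,\mathsf g_3$. Label each point with the contents of a tape cell and with five bits: *first*, *side*, *ready*, *flag* and *star*.

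Call $v$ *last* if $\mathsf nv$ is first. A *row* is a sequence $v,\mathsf nv,\dots$ running from a first point to the next last point, possibly $v$ itself. Let $R_\Omega$ be the conjunction of the following conditions.

**(R1)** If $v$ is not last, then for $l=0,1$ the point $\mathsf c_lv$ has side $l$, is first exactly when $v$ is first, and is last exactly when $\mathsf nv$ is last. Also $\mathsf c_l\mathsf nv=\mathsf n\mathsf c_lv$ unless $\mathsf nv$ is last. Whenever $v$ is first and has side $l$, the point $\mathsf c_l^{-1}v$ is first and not last.

Thus a row of length $k\ge2$ has two *children* of length $k-1$, and every row has one parent.

**(R2)** A row of length one contains $C(0)$ or $C(1)$. The contents of a longer row arise from those of each child by appending a cell with an input bit and making one step of the machine. This is checked against at most three cells of the child at a time. The ready bit is constant along a row and agrees with the state at the head. A point is starred exactly when it is last and has input bit 1.

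**(R3)** Each $\mathsf g_l$ commutes with $\mathsf n$ and preserves the first bit and the cell contents.

**(R4)** At a ready first point, $\mathsf av=v$ and the flag is off. At a ready point that is not last, the output symbol imposes the following.

- For a letter $\mathsf g$: $\mathsf{an}v=\mathsf{nga}v$, and the flag is copied to $\mathsf nv$.
- For "$=$": $\mathsf{an}v=\mathsf nv$, and the flag at $\mathsf nv$ is on exactly when the flag at $v$ is on or $\mathsf av=v$. For "$\ne$", use $\mathsf av\ne v$ in the last test.
- For ";": $\mathsf{an}v=\mathsf nv$, and the flag is on at $v$ and off at $\mathsf nv$.

In a ready row starting at $v_0$, (R3) and (R4) give $\mathsf a\mathsf n^jv_0=\mathsf n^jwv_0$, where $w$ is the part of the current word read so far. So (R4) checks that the rule written in the row holds at $v_0$.

*Upper bound on the starred fraction.* Take actions in which $R_\Omega$ fails on an $o(1)$ fraction of points. For rows of a fixed length, each conclusion above uses the rule at boundedly many points. It therefore holds for all but $o(|\mathcal V|)$ such rows.

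Pass to a subsequence on which, for every finite string $\xi$, the number of rows containing $C(\xi)$, divided by $|\mathcal V|$, converges to some $\nu(\xi)$. By induction using (R1) and (R2), other rows of any fixed length have density zero, and
$$\nu(\xi)=2\nu(\xi0)+2\nu(\xi1).$$
Hence $\nu(\xi)=c\,2^{-|\xi|}P(\xi)$ for a constant $c\ge0$ and a probability measure $P$ on infinite binary sequences. Rows are disjoint, so $c\sum_kk2^{-k}\le1$, that is, $c\le1/2$.

Suppose $\nu(\xi)>0$ and $C(\xi)$ is ready. By (R3), the $\mathsf g_l$ permute the first points of the rows containing $C(\xi)$, after $o(|\mathcal V|)$ changes. By (R4), the displayed rule holds at all but an $o(1)$ fraction of these points. It is therefore satisfiable.

Every $R(\xi_1\dots\xi_j)$ is eventually displayed. If $c>0$, then $P$-almost surely $0.\xi_1\dots\xi_j<\Omega_j$ for all $j$, and so $0.\xi\le\Omega$.

At most $|\mathcal V|/L$ rows are longer than $L$. The starred fraction therefore converges to
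$$c\,\mathbb E_P\sum_k\xi_k2^{-k}\le\Omega/2 .$$

*Attaining smaller fractions.* Fix $0.\xi<\Omega$, so that every $R(\xi_1\dots\xi_j)$ is satisfiable. For $k\le L$, take $N2^{L-k}$ rows containing $C(\xi_1\dots\xi_k)$, each forming a cycle of $\mathsf n$. Arrange them in binary trees, and extend $\mathsf c_0,\mathsf c_1$ arbitrarily to permutations.

At each ready level, choose an action that violates the displayed rule on a fraction at most $1/L$. Let the $\mathsf g_l$ permute the rows by disjoint copies of this action, taking $N$ to be a common multiple of the sizes. At other levels let them act trivially. Define $\mathsf a$ and the flags by the recursion in (R4), with $\mathsf a$ trivial elsewhere.

The rule fails only at level $L$ and in a fraction at most $1/L$ of the rows at each other level. As $L\to\infty$, the starred fraction tends to $0.\xi/2$.

**Step 4: From the rule to a wiring problem.** Put $R_\Omega$ in conjunctive normal form and add a generator $\mathsf j$. Replace each negative literal $wv\ne v$ by
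$$\mathsf h_lwv=\mathsf j\mathsf h_lv\quad\text{for some }l\in\{1,2,3\}, \tag{15}$$
using three new generators for each literal. Every disjunction now says that some word in a given set fixes $v$. These sets are the clauses.

Let $\mathcal W_0$ consist of the identity $1$, all generators and their inverses, and all prefixes of words in the clauses, regarded as elements of the free group. Let $*$ be the generator representing the star bit. With one more generator $\mathsf t$, put $\mathcal W=\mathcal W_0\cup\mathcal W_0\mathsf t$. The squares are $(\mathsf j,1,\mathsf j,1)$ and
$$(w'\mathsf t,\ 1,\ ww'\mathsf t,\ w)\qquad\text{whenever }w,w',ww'\in\mathcal W_0 .$$

*Weak limits.* By Markov's inequality it suffices to bound the scores of deterministic wirings whose valid fraction tends to one. Put $\sigma_w=\pi_1^{-1}\pi_w$, and write $\approx$ for agreement outside an $o(1)$ fraction of indices.

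The squares give $\sigma_{ww'\mathsf t}\approx\sigma_w\sigma_{w'\mathsf t}$. Taking $w'=1$ gives $\sigma_{w\mathsf t}\approx\sigma_w\sigma_{\mathsf t}$, and hence $\sigma_{ww'}\approx\sigma_w\sigma_{w'}$. So each $\sigma_w$, $w\in\mathcal W_0$, agrees approximately with the action defined by the generators.

The first square shows that $\sigma_{\mathsf j}$ fixes an $o(1)$ fraction of points. Thus (15) implies $wv\ne v$ outside an $o(1)$ fraction. The action therefore satisfies $R_\Omega$ outside an $o(1)$ fraction, and its score is at most $\Omega/2+o(1)$.

*Forward limits.* Take the actions constructed in Step 3, so that $|\mathcal V|\to\infty$. Number their points and let $\mathsf j$ be the cyclic successor.

For each negative literal, the directed edges $(v,wv)$ with $wv\ne v$ form cycles and split into three matchings. Choose $\mathsf h_l$ to send the edges of the $l$th matching to $(1,2),(3,4),\dots$. Then (15) holds wherever $wv\ne v$.

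Order $[L]\times\mathcal V$ lexicographically. Let $\mathsf t$ advance the first coordinate cyclically, let the other generators act on $\mathcal V$, and let $\pi_w$ be the action of $w$. Every index at which $R_\Omega$ holds is forward, except in the last layer and at the last point of each layer. Thus $0.\xi/2$ is a forward limit. ∎

### G. The Class of Corner Values

**Theorem 5.** *For every rational instance, $-D^*$ is $\Pi_2$-computable. Conversely, every real number whose negative is $\Pi_2$-computable differs by an integer from $D^*$ of some rational instance.*

*Proof.* The second claim follows from Theorem 1 after an integer shift.

For the first, enumerate all codes with rational transition probabilities. Their distortion pairs $(x_l,y_l)$ are rational, computable, and dense among the pairs of all codes. The thresholds $\theta_k=\max_{l\le k}(y_l-x_l)-1/k$ increase to $\Delta$ from strictly below. Since $\mathcal D$ is closed,
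$$D^*=\sup_k\ \inf\{x_l:y_l-x_l>\theta_k\}.$$
Each inner index set is nonempty and decidable, so this has the required form. ∎

## V. Example

Number the Turing machines $1,2,\dots$, and apply Theorem 1 to
$$\Omega=\sum_{j:\ \text{machine }j\text{ halts}}4^{-j}.$$
This number can be approximated from below but is not computable.

**Corollary 1.** *For the resulting instance, no algorithm lists exactly the non-achievable rational pairs.*

*Proof.* Such a list would give all rationals $D\le K$ with $(D,D+\Delta)\notin\mathcal D$. These are the rationals below $K-\Omega$. We could then approximate $\Omega$ from above as well, and so compute it. ∎

Three consequences hold for this one instance.

1. **The region cannot be decided or approximated.** Achievability of a rational pair is undecidable. No algorithm computes its distance to $\mathcal D$ to arbitrary accuracy, since that would list the pairs at positive distance.

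2. **Effective bounds are not tight.** Call a set *effective* if an algorithm lists the rational pairs outside it. Consider a region defined by the existence of auxiliary variables on fixed finite alphabets that satisfy finitely many non-strict inequalities between computable continuous functions, such as mutual informations and expectations. Such a region is effective by compactness. So is the intersection of any computable sequence of such regions. Every effective outer bound is strictly larger than $\mathcal D$, and every effective inner bound is strictly smaller.

3. **Convergence in the blocklength has no computable rate.** Let $\mathcal D_n$ be the region met by codes of length at most $n$. Distance to $\mathcal D_n$ is computable by a grid search over codes. Hence no computable sequence tending to zero bounds the Hausdorff distance between $\mathcal D_n$ and $\mathcal D$.

## VI. Conclusion

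The source-channel secrecy problem of [6] has no computable solution in general, even for one fixed memoryless instance. Up to an integer shift, its corner can be any number that the operational definition permits. On the instances constructed here, interleaved uncoded transmission approaches that corner, and the whole difficulty lies in choosing the interleavers.

The construction needs large alphabets and a tailored distortion measure. It does not settle computability for a binary source under Hamming distortion. It also does not exclude characterizations with unbounded auxiliary alphabets, of the kind discussed in [24], although no algorithm could evaluate such a characterization in general.
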